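# An Exact Threshold for Nearest Neighbour Projections in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofmeyr (2026) finds informative projections from a nearest neighbour estimator of the Density Information Matrix (DIM). Its justification holds the dimension $p$ fixed and lets neighbourhoods shrink, whereas its applications have $p$ in the hundreds. We determine what the method does when the sample size $n$ is only polynomial in $p$, for a low dimensional signal hidden in white noise. The matrix is then inconsistent for the DIM, but its eigenvectors can still recover the signal. With $k$ neighbours, and a signal whose departure from Gaussianity appears at the even moment order $m$, there is a sharp transition at $nk\log^{m-3/2}(n/k)\asymp p^m$. We give its exact location and the limiting accuracy on either side. Taking $k$ proportional to $n$ gives $n\asymp p^{m/2}$, the exponent believed optimal for polynomial time methods. Some signals, including two balanced clusters, appear among the last eigenvectors rather than the first.

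## 1 Introduction

Many methods of dimension reduction look for directions in which neighbouring observations are unusually close together. Their theory generally supposes that neighbours are near one another, which for noise of full dimension requires a sample exponentially large in $p$. It therefore says little about the problems in which dimension reduction is most needed.

We study this gap for the method of Hofmeyr (2026). Given $X_1,\dots,X_n\in\mathbb R^p$, let $X_i^{(l)}$ be the $l$-th nearest neighbour of $X_i$ and $D_{i,l}$ its distance from $X_i$. Write $v^{\otimes2}=vv^\top$. For probability weights $\pi_1,\dots,\pi_k$, put

$$\hat I=\sum_{l=1}^k\pi_l\,\frac p{2n}\sum_{i=1}^n\left[\Big(\frac1{D_{i,l}^{2}}+\frac1{D_{i,l+1}^{2}}\Big)\mathbf I-\frac{p\,(X_i^{(l)}-X_i^{(l+1)})^{\otimes2}}{D_{i,l}^2D_{i,l+1}^2}\right].$$

The data are projected on the leading eigenvectors of $\hat I\hat\Sigma$, where $\hat\Sigma$ is the sample covariance. Hofmeyr's default is $k=\lceil2\log n\rceil$, with equal weights on $\lfloor k/2\rfloor,\dots,k$.

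In high dimensions this method works through *hubs*, points which are neighbours of many others. Under white noise, one third of the variance of the squared distance from a typical fixed $x$ to a random $y$ comes from $\|y\|^2$. Points of small norm are therefore used again and again. We show that $\hat I$ behaves like a covariance matrix reweighted by these frequencies. The reweighting exposes non-Gaussian directions, but it reduces the effective sample size to roughly $\sqrt{nk}$.

Our theorem describes the resulting balance exactly, for $k$ ranging from one to a small fraction of $n$. For a signal with non-zero excess kurtosis it has three consequences.

- The default method has its transition at $n\asymp p^4/\log^{7/2}p$, even when the covariance must be estimated.
- A proportional number of neighbours moves the transition to $n\asymp p^2$.
- Negative kurtosis sends the signal to the bottom of the spectrum, however large its Fisher information.

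The statistical problem is Non-Gaussian Component Analysis (Blanchard et al., 2006), for which Tan and Vershynin (2018) and Goyal and Shetty (2019) gave polynomial guarantees. Deliberate reweighting by the norm appears in Cardoso (1989), Tan and Vershynin (2018) and Dudeja and Hsu (2024). The last of these attains the exponent $m/2$ with weights designed for a given $m$. Lower bounds for broad classes of algorithms indicate that this exponent cannot be improved (Diakonikolas et al., 2017, 2024).

The link between hubs and small norms is described by Radovanović et al. (2010). High dimensional spectral results for kernel graphs include El Karoui (2010) and Ding and Wu (2020). The transition we find is of the kind discovered by Baik et al. (2005). To our knowledge, no such threshold was previously known for a projection computed from a nearest neighbour graph.

Section 2 introduces the model, and Section 3 states and proves the theorem. Section 4 treats whitening, the graph Laplacian and the choice of $k$. Section 5 gives examples and Section 6 concludes. Auxiliary proofs are collected at the end.

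## 2 The White Noise Model

In orthonormal coordinates unknown to the analyst, let $X=(S,Z)$. The signal $S\in\mathbb R^r$ has mean zero and identity covariance. The noise $Z\sim N(0,\mathbf I_q)$, with $q=p-r$, is independent of $S$. Let $\Pi$ be the projection on the signal coordinates. We pad $r\times r$ matrices with zeros where needed.

The covariance of $X$ carries no information about $\Pi$. The DIM, $I(f_X)=E[(\nabla\log f_X(X))^{\otimes2}]$, does. When it exists it equals $I(f_S)\oplus\mathbf I_q$, with $I(f_S)\succeq\mathbf I_r$, so all its eigenvectors with eigenvalue above one lie in the signal space (Hui and Lindsay, 2010; Lindsay and Yao, 2012).

Let $m=2j+2\ge4$ be such that all moments of $S$ of order at most $m-2$ agree with those of $N\sim N(0,\mathbf I_r)$. The choice $m=4$ is always allowed. Define

$$\Delta=(-1)^{m/2}\left(E\big[\|S\|^{m-2}SS^\top\big]-E\big[\|N\|^{m-2}NN^\top\big]\right).$$

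Its eigenvalues are $\delta_1\ge\dots\ge\delta_r$. Its positive and negative eigenspaces are $E_+$ and $E_-$, of dimensions $r_+$ and $r_-$.

The remaining quantities depend only on $n,p,m$ and the weights. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\mathrm{He}_j$ the monic Hermite polynomials. Set $\pi_l=0$ outside $\{1,\dots,k\}$. Draw a rank $l$ with probabilities $\bar\pi_l=(\pi_l+\pi_{l-1})/2$, and let $U$ be the $l$-th smallest of $n-1$ independent uniform variables. Write $\psi$ for the density of $U$, and $\xi=\Phi^{-1}(U)$. With $G$ and $\zeta$ standard normal, define

$$W(g)=E\,\psi\Big(\Phi\big(g/\sqrt3+\sqrt{2/3}\,\zeta\big)\Big).$$

This will be the relative frequency with which a point of standardised squared norm $g$ is used as a neighbour. Finally, with $\gamma=-\Phi^{-1}(p/n)$, put

$$\theta=\frac{E\,\mathrm{He}_j(-\xi)}{j!\,(6p)^{j/2}},\qquad \sigma^2=\frac1nE\Big[\big(W(G)1_{\{|G|\le\gamma\}}-1\big)^2\Big],\qquad \lambda=\frac{\theta}{\sqrt p\,\sigma}.$$

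## 3 $\hat I$ as an Estimator of the Signal Space

Let $\hat u_1,\dots,\hat u_p$ be orthonormal eigenvectors of $\hat M=4\hat\Sigma^{1/2}\hat I\hat\Sigma^{1/2}$, in decreasing order of eigenvalue. The eigenvectors of $\hat I\hat\Sigma$ are $\hat\Sigma^{-1/2}\hat u_i$. Since $\|\hat\Sigma-\mathbf I\|=O_P(\sqrt{p/n})$, the distinction is immaterial. A set of eigenvectors *captures* a subspace of the signal space if every unit vector in that subspace is at distance $o_P(1)$ from their span.

Write $L=\log n$. Let $\varrho(x)=1-x^{-2}$ for $x>1$, and $\varrho(x)=0$ otherwise.

**Theorem 1.** *Fix $m$ and $A\ge1$, and let $\alpha=\alpha(m,A)>0$ be sufficiently small. Let $X_1,\dots,X_n$ be independent copies of $X$, and let $p\to\infty$ under the following conditions.*

- *C1: The law of $S$ is fixed and sub-Gaussian, and its moments of order at most $m-2$ are those of $N(0,\mathbf I_r)$.*
- *C2: $k\le\alpha n$ and $\pi_l\le A/k$. If $k>L^3$, then also $\pi_l=0$ for $l<k/3$, and $|\pi_{l+1}-2\pi_l+\pi_{l-1}|\le A/k^3$ for all integers $l$.*
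- *C3: $p^{3/2}\le n\le p^A$ and $nk^3\ge p^4/L^A$.*

*Then the following hold.*

1. *$\lambda^4\asymp nk\log^{m-3/2}(n/k)/p^m$.*
2. *If $\lambda\to\lambda_*\in[0,\infty)$, then*
$$\|\Pi\hat u_i\|^2\xrightarrow{P}\varrho(\lambda_*\delta_i),\qquad i\le r,$$
*and $\|\Pi\hat u_i\|\xrightarrow{P}0$ for each fixed $i>r$.*
3. *If $\lambda\to\infty$, then the first $r_+$ eigenvectors capture $E_+$, and the last $d=\lceil3p/L^{1/4}\rceil=o(p)$ eigenvectors capture $E_-$.*
4. *If also $k^3\ge np^2L$, then the two ends of the spectrum behave alike. In part 2, $\|\Pi\hat u_{p+1-i}\|^2\xrightarrow{P}\varrho(-\lambda_*\delta_{r+1-i})$ for $i\le r$. In part 3, $d$ may be replaced by $r_-$.*

**Assumptions for the Transition.** Condition C1 does not require $S$ to have a density. Condition C2 covers Hofmeyr's default. For large $k$ it asks for tapered weights, such as $\pi_l\propto(l-k/2)_+^2(k-l)_+^2$. For $A\ge m$, the lower bounds in C3 hold whenever the expression in part 1 is bounded away from zero. They therefore exclude no part of the critical window.

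We now prove the theorem. Put $\epsilon=p^{-1/2}$, $\eta=\sqrt p\,\sigma$ and $\tau=-\Phi^{-1}(k/n)$. The notation $\tilde O$ hides fixed powers of $L$, and matrix errors are in operator norm. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. We discard events of negligible probability without comment. This is also valid inside the expectations below, whose integrands have moments polynomial in $n$.

**Lemma 2.** *We have $E\,\mathrm{He}_j(-\xi)\asymp\tau^j$, $\sigma^2\asymp(nk\tau)^{-1/2}$ and $n\sigma^2\ge1$. Both $EW(G)^2$ and $\sup_gW(g)^2\phi(g)$ are $O(n\sigma^2)$.*

The proof is at the end of the paper. Since $\tau^2\asymp\log(n/k)$, the lemma gives part 1. Using C3 and $nk=n^{2/3}(nk^3)^{1/3}$, it also gives

$$\sqrt{p/n}\le\eta=\tilde O(p^{-1/12}).\tag{1}$$

Call the point whose neighbours are being listed the *query*. For points $Y,Y'$ at squared distances $t,t'$ from the query, let

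$$T(Y,Y')=\tfrac12\,\omega\,(Y-Y')^{\otimes2},\qquad \omega=\frac{4p^2}{(t\vee p)(t'\vee p)}.$$

All squared interpoint distances are $2p(1+\tilde O(\epsilon))$. Hence $\omega=1+\tilde O(\epsilon)$ and

$$4\hat I=\hat a\mathbf I-\hat C,\qquad \hat a=2+\tilde O(\epsilon),\qquad \hat C=\frac1n\sum_i\sum_l\pi_lT(X_i^{(l)},X_i^{(l+1)}).\tag{2}$$

### 3.1 Distances from a Fixed Point

Call $x=(s,z)$ *regular* if $\|s\|\le L$ and $|\|z\|^2-q|\le L\sqrt{2q}$. Irregularity has negligible probability. Let $G(x)=\Phi^{-1}\big(P(\|Z\|\le\|z\|)\big)$, so that $G_i=G(X_i)$ is exactly standard normal.

Let $f_x,F_x,Q_x$ be the density, distribution function and quantile function of $\|X-x\|^2$. Let $g_z$ be the density of $\|Z-z\|^2$. For a monomial $h$ of degree at most two, put

$$M_h(t)=E\big[h(S)\,g_z(t-\|S-s\|^2)\big].$$

Then $M_1=f_x$, and $M_h/M_1$ is the conditional mean of $h(S)$ given $\|X-x\|^2=t$. Write $v^2=2q+4\|z\|^2$ and $\bar t=(t-q-\|z\|^2)/v$.

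**Lemma 3.** *Fix $C>0$ and an integer $J\ge0$. Uniformly over $x$ regular or zero, and over $|\bar t|\le CL$,*

$$M_h(t)=\frac{\phi(\bar t)}v\Big\{\sum_{i=0}^Jc_i(t)\,E\big[h(S)\|S-s\|^{2i}\big]+\tilde O(\epsilon^{J+1})\Big\},\qquad c_i(t)=\frac{\mathrm{He}_i(\bar t)+\tilde O(\epsilon)}{i!\,v^i},\tag{3}$$

*where the $c_i$ do not depend on the law of $S$. Also $M_h'=\tilde O(\epsilon)f_x$ and $F_x(t)=\Phi(\bar t)(1+\tilde O(\epsilon))$. For regular $x$, $G(x)=(\|z\|^2-q)/\sqrt{2q}+\tilde O(\epsilon)$.*

This is also proved at the end. In particular, $c\epsilon F_x\le f_x\le\tilde O(\epsilon)F_x$ on the part of this range where $F_x\le1/2$.

Fix a regular $y=(s_1,z_1)$, and let $x=(s,z)$ be a random query. Then $\zeta=-z^\top z_1/\|z_1\|$ is standard normal, and

$$\|x-y\|^2=q+\|z\|^2+\sqrt{2q}\,G(y)+2\sqrt q\,\zeta+\tilde O(1).$$

Since $v^2=6p(1+\tilde O(\epsilon))$, we obtain

$$F_x(\|x-y\|^2)=\Phi\big(G(y)/\sqrt3+\sqrt{2/3}\,\zeta\big)\,(1+\tilde O(\epsilon)).\tag{4}$$

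Put $\bar u=(2k+L^2)/n$. By Chernoff's bound, the first $k+2$ neighbours of every query have $F_x\le\bar u$. By (4), the chance that $y$ satisfies this inequality is, up to a negligible amount, at most $e(G(y))$, where

$$e(g)=P\Big(\Phi\big(g/\sqrt3+\sqrt{2/3}\,\zeta\big)\le2\bar u\Big).$$

Gaussian hypercontractivity (Nelson, 1973) says that averaging at correlation $1/\sqrt3$ is a contraction from $L^{(a+2)/3}$ to $L^a$, for $a\ge1$. Thus

$$E\,e(G)^a\le(2\bar u)^{3a/(a+2)}.\tag{5}$$

Define $\bar w(y)=e(G(y))/k+1/n$. Taking $a=2$, and then $a=3$ with the maximum bounded by the $\ell^3$ norm, gives

$$nE\bar w(X)^2=\tilde O(\sigma^2),\qquad \max_i\bar w(X_i)=\tilde O_P(\sigma n^{-1/60}).\tag{6}$$

### 3.2 The Expected Local Covariance

Rotation invariance of the noise implies $E\hat C=c_*\mathbf I-\Theta$, for a scalar $c_*$ and a matrix $\Theta$ supported on the signal block.

**Lemma 4.** *$c_*=1+o(1)$ and $\Theta=\theta\Delta+\tilde O(\epsilon^{j+1})$. In particular, $\Theta/\theta\to\Delta$.*

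*Proof.* Appending one noise coordinate to $S$ preserves C1 and replaces $\Delta$ by $\Delta\oplus0$. It therefore suffices to show that the signal block of $E\hat C$ is $c'\mathbf I-\theta\Delta+\tilde O(\epsilon^{j+1})$ for some $c'=1+o(1)$. The appended diagonal entry then identifies $c'$ with $c_*$, to the same accuracy.

We condition on the neighbour distances, as Hofmeyr does. At a query $x$ their squares are $Q_x(U_l)$, where the $U_l$ are uniform order statistics independent of $x$. Given the distances, the neighbours are independent. Let $\mu_1(t)$ and $\mu_2(t)$ be the conditional means of $S$ and $SS^\top$ at squared distance $t$. The signal block is $\sum_l\pi_lE\Psi(X,U_l,U_{l+1})$, where

$$\Psi(x,u,u')=\tfrac\omega2\big\{\mu_2(t)+\mu_2(t')-\mu_1(t)\mu_1(t')^\top-\mu_1(t')\mu_1(t)^\top\big\},$$

with $t=Q_x(u)$ and $t'=Q_x(u')$. We may assume that $x$ is regular and $\Phi(-L)\le u,u'\le\bar u$. By (3), $\mu_1=\tilde O(\epsilon)$ and $\mu_2=\mathbf I+\tilde O(\epsilon)$, so the block is $\mathbf I+o(1)$.

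*Replacing the neighbours.* A superscript $0$ indicates that the candidate neighbours are standard Gaussian, the query being unchanged. Apply (3) with $J=j$. Polynomials in $S$ of degree at most $2j$ have Gaussian expectations, so

$$f_x=f_x^0\,(1+\tilde O(\epsilon^{j+1})),\qquad \mu_1-\mu_1^0=\tilde O(\epsilon^j),$$

$$\mu_2-\mu_2^0=\frac{\mathrm{He}_j(\bar t)}{j!\,(6p)^{j/2}}\big\{(-1)^{j+1}\Delta+\Gamma(s)\big\}+\tilde O(\epsilon^{j+1}).$$

Here $\Gamma(s)$ collects the terms of degree $2j+1$ in $S$, and is linear in $s$.

Integrate the first relation, discarding the far lower tail as in the proof of Lemma 3. This gives $F_x=F_x^0(1+\tilde O(\epsilon^{j+1}))$. Since $f_x^0\ge c\epsilon F_x^0$, we get $Q_x-Q_x^0=\tilde O(\epsilon^j)$. The derivatives of $\omega,\mu_1^0,\mu_2^0$ in the squared distances are $\tilde O(\epsilon)$, so changing quantiles costs $\tilde O(\epsilon^{j+1})$. Changing $\mu_1$ in the products costs the same, because the other factor is $\tilde O(\epsilon)$. Consequently

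$$\Psi-\Psi^0=\frac{\mathrm{He}_j(\Phi^{-1}(u))+\mathrm{He}_j(\Phi^{-1}(u'))}{2\,j!\,(6p)^{j/2}}\big\{(-1)^{j+1}\Delta+\Gamma(s)\big\}+\tilde O(\epsilon^{j+1}).$$

The order statistics are independent of the query, and $E\Gamma(S)=0$. The average of this difference is therefore $-\theta\Delta+\tilde O(\epsilon^{j+1})$.

*Replacing the query.* Among Gaussian candidates, the expected contribution of $x$ to $n\hat C$ has the form $a(\|x\|^2)\mathbf I+b(\|x\|^2)xx^\top$. Its norm is $\tilde O(1)$, because all candidates have projections at most $L$ on any fixed unit vector. Hence $b(t)=\tilde O(1/t)$.

The first term averages to a multiple of the identity. The signal block of the second averages to $\int b(t)M_{SS^\top}(t)\,dt$, with $M$ evaluated at $x=0$. By (3) with $J=j-1$, replacing $S$ by a Gaussian changes this integral by $\tilde O(\epsilon^{j+2})$. After that replacement it is a multiple of the identity. ∎

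### 3.3 Fluctuations Over the Sample

Let $V_i=(S_i,\sqrt q\,Z_i/\|Z_i\|)$. These vectors are isotropic, uniformly sub-Gaussian and independent of the $G_i$. Bernstein's inequality and a net argument (Vershynin, 2018, Sections 2.8 and 4.4) give, for deterministic $t\in\mathbb R^n$,

$$\Big\|\sum_it_i(V_i^{\otimes2}-\mathbf I)\Big\|\le C\big(\sqrt p\,\|t\|_2+p\|t\|_\infty\big)\tag{7}$$

with probability at least $1-2e^{-p}$. The next result removes the graph from the problem.

**Proposition 5.** *We have*

$$\hat C=E\hat C+\frac1n\sum_iW(G_i)(V_i^{\otimes2}-\mathbf I)+o_P(\eta),\qquad \hat\Sigma=\mathbf I+\frac1n\sum_i(V_i^{\otimes2}-\mathbf I)+o_P(\eta).$$

*Proof.* Let $Y_1,Y_2,\dots$ be the ordered neighbours of a query. Inserting a point $y$ at rank $\rho$ changes $\sum_l\pi_lT(Y_l,Y_{l+1})$ by

$$\pi_{\rho-1}T(Y_{\rho-1},y)+\pi_\rho T(y,Y_\rho)-\pi_{\rho-1}T(Y_{\rho-1},Y_\rho)+\sum_{l\ge\rho}(\pi_{l+1}-\pi_l)T(Y_l,Y_{l+1}).\tag{8}$$

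This vanishes if $\rho>k+1$. In both cases of C2, the first and second differences of $\pi$ are $\tilde O(k^{-2})$ and $\tilde O(k^{-3})$.

*Step 1: interactions are small.* Let $F$ be an entry of $\hat C$, and put $D=F-F_{-1}-F_{-2}+F_{-1,-2}$. Subscripts denote deletion of observations, with the factor $1/n$ retained.

The Hoeffding components of $F$ involving both $X_1$ and $X_2$ coincide with those of $D$. The total variance of the components of order at least two is thus at most $\binom n2ED^2$. This is the second order Efron–Stein bound. We show that

$$n^2ED^2=\tilde O\big(1/(nk)\big).\tag{9}$$

Entries of $T$ are $\tilde O(1)$. Queries 1 and 2 contribute $\tilde O(1/k)$ to $nD$, and only on an event of probability $O(k/n)$. This agrees with (9).

Any other query contributes only if both $X_1$ and $X_2$ are among its first $k+2$ neighbours. Let $N_1$ count such queries. Apply (8) to the farther of the two points, with and without the nearer one present.

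If their ranks are not adjacent, the presence of the nearer point merely raises every index of $\pi$ by one. The contribution is then $\tilde O(k^{-2})$. If their ranks are adjacent, the first three terms may contribute a further $\tilde O(1/k)$. When $k>L^3$ this requires ranks of at least $k/3-2$. Let $N_2$ count the queries with such a further contribution. It remains to bound $k^{-4}EN_1^2+k^{-2}EN_2^2$.

Condition on $X_1,X_2$. Their noise directions have inner product $\tilde O(\epsilon)$. After orthogonalising these directions, (4) holds for the two points with independent standard normals $\zeta_1,\zeta_2$. So $N_1$ is bounded by a binomial count with success probability $e(G_1)e(G_2)$.

We claim that $N_2$ is bounded likewise, with success probability $\tilde O(1/k)\,e(G_1)e(G_2)$. This is immediate if $k\le L^3$. Otherwise, the two values of $F_x$ lie in $[k/(4n),\bar u]$. They differ by at most $L^2/n$, which bounds the largest uniform spacing. Since $f_x\ge c\epsilon F_x$, the two squared distances differ by $\tilde O(\sqrt p/k)$.

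Given $\zeta_1$ and the signal part of the query, this difference is affine in $\zeta_2$ with slope of order $\sqrt p$. Thus $\zeta_2$ is confined to an interval of length $\tilde O(1/k)$ inside $(-\infty,b]$, where $\Phi(b)=e(G_2)$ and $|b|=\tilde O(1)$. On that half-line $\phi\le C(1+|b|)\Phi(b)$, which proves the claim.

Now (5) yields

$$EN_1^2\le n(Ee)^2+n^2(Ee^2)^2=\tilde O(k^3/n),\qquad EN_2^2=\tilde O\Big(\frac nk(Ee)^2+\frac{n^2}{k^2}(Ee^2)^2\Big)=\tilde O(k/n).$$

This proves (9). Summing over the $p^2$ entries, the non-linear part of $\hat C$ has Frobenius norm $\tilde O_P(p/\sqrt{nk})=\tilde O_P(\eta^2)$. By (1) this is $o_P(\eta)$.

*Step 2: the effect of one point.* The linear part is $\sum_i\{K(X_i)-EK(X_i)\}$, where $K(y)=E[\hat C-\hat C_{-1}\mid X_1=y]$. The matrix $K(y)$ consists of the contribution of $y$ as a query, plus $(n-1)/n$ times the expectation of (8) for the query $X_2$. For regular $y=(s,z)$, expanding the first two terms of (8) gives

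$$K(y)=w\,yy^\top-yb^\top-by^\top+B.$$

Here $w$ is $(n-1)/n$ times $\frac12E[\pi_{\rho-1}\omega_-+\pi_\rho\omega_+]$, where $\omega_\pm$ are the values of $\omega$ in those two terms. The vector $b$ is the same expression with the factors $Y_{\rho-1}$ and $Y_\rho$ inserted. The matrix $B$ contains all remaining terms.

We have $P(\rho\le k+1)\le e(G(y))$ up to a negligible amount, and the coefficients in (8) have absolute sum $\tilde O(1/k)$. Testing against fixed unit vectors therefore shows that $\|b\|$ and $\|B\|$ are $\tilde O(\bar w)$, where $\bar w=\bar w(y)$. The signal part of $b$ is smaller, namely $\tilde O(\epsilon\bar w)$. Indeed, conditioning on $X_2$ and its neighbour distances replaces the signal parts of $Y_{\rho-1},Y_\rho$ by $\mu_1=\tilde O(\epsilon)$.

Next, $\psi(u)=(n-1)E\bar\pi_{1+\mathrm{Bin}(n-2,u)}$. Hence $\psi\le An/k$ and $\psi'=\tilde O(n^2/k^2)$, and $\psi$ is negligible above $\bar u$. Given $X_2$, the variable $\rho-1$ has this binomial law with $u=F_{X_2}(\|X_2-y\|^2)$. By (4),

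$$w=W(G(y))/n+\tilde O(\epsilon\bar w),\qquad W(G(y))/n=\tilde O(\bar w).$$

All these quantities are equivariant under orthogonal maps of the noise. So the noise part of $b$ is parallel to $z$, the columns of the noise–signal block of $B$ are parallel to $z$, and its noise block is a combination of $zz^\top$ and $\mathbf I_q$. Put $\tilde z=\sqrt q\,z/\|z\|$ and $V=(s,\tilde z)$. Since $\|z\|=\sqrt q(1+\tilde O(\epsilon))$,

$$K(y)-\frac{W(G(y))}n(V^{\otimes2}-\mathbf I)=\begin{pmatrix}R_0&R_1\tilde z^\top\\ \tilde zR_1^\top&R_2(\tilde z^{\otimes2}-\mathbf I_q)+R_3\mathbf I_q\end{pmatrix}.$$

The coefficients depend only on $(s,\|z\|)$. The matrix $R_0$ and the scalar $R_3$ are $\tilde O(\bar w)$. The vector $R_1$ and the scalar $R_2$ are $\tilde O(\epsilon\bar w)$.

*Step 3: summing the errors.* By (6) and a variance calculation, the centred sums arising from $R_0,R_1,R_3$ are $\tilde O_P(\sigma)$. For $R_2$, condition on all $(S_i,\|Z_i\|)$ and apply (7) in the noise coordinates. The result is

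$$\tilde O_P\big(\sigma+\sqrt p\max_i\bar w(X_i)\big)=o_P(\eta).$$

This proves the first assertion. The second follows from the same calculation with $K(y)=yy^\top/n$, since centring the sample changes $\hat\Sigma$ by $O_P(p/n)$. ∎

### 3.4 The Spectrum

The largest hubs must be separated before a Gaussian approximation is possible. Define $\gamma_-<\gamma<\gamma_+$ by

$$n\Phi(-\gamma_-)=pL^6,\qquad n\Phi(-\gamma_+)=pL^{-1/4}.$$

Then $\gamma_\pm\asymp\sqrt L$ and $\gamma_+-\gamma_-\to0$. Let $\mathcal H=\{i:|G_i|>\gamma_+\}$, so that $|\mathcal H|=(2+o_P(1))pL^{-1/4}$. Put

$$a_i=\frac{1-W(G_i)}{n\eta}1_{\{|G_i|\le\gamma_-\}},\qquad \Xi=\sum_ia_i(V_i^{\otimes2}-\mathbf I),\qquad H=\sum_{i\in\mathcal H}\frac{W(G_i)}{n\eta}(\hat\Sigma^{1/2}V_i)^{\otimes2}.$$

Lemma 2 gives $pW(g)/(n\eta)\le C\{p/(n\phi(g))\}^{1/2}$. This is $O(L^{-3})$ for $|g|\le\gamma_-$ and $O(L^{-1/8})$ for $|g|\le\gamma_+$. The lemma also gives

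$$E\big[W(G)^2;\ \gamma_-<|G|\le\gamma_+\big]\le Cn\sigma^2(\gamma_+-\gamma_-)=o(n\sigma^2).$$

It follows that

$$p\max_i|a_i|=O(L^{-3}),\qquad p\sum_ia_i^2\xrightarrow{P}1.\tag{10}$$

The leftover coefficients are

$$t_i=\frac{1-W(G_i)1_{\{i\notin\mathcal H\}}}{n\eta}\,1_{\{|G_i|>\gamma_-\}}.$$

By the same bounds, $\sqrt p\|t\|_2+p\|t\|_\infty=o_P(1)$, so (7) disposes of them. The scalar $n^{-1}\sum_{\mathcal H}W(G_i)$ is $O_P(\eta)$, by Cauchy–Schwarz. Finally, conjugating a matrix of norm $o_P(1)$ by $\hat\Sigma^{1/2}$ changes it by $o_P(\eta)$. Combining these facts with (2) and Proposition 5 gives

$$\hat M=\hat c\,\mathbf I+\Theta+\eta(\Xi-H)+o_P(\eta),\qquad \hat c=1+o_P(1).\tag{11}$$

We use two published results.

- *Spectrum universality* (Brailovskaya and van Handel, 2024, Section 2.2.1). Let $Y$ be a deterministic symmetric $p\times p$ matrix plus a sum of independent centred symmetric matrices of norm at most $R$. Let $s^2=\|E(Y-EY)^2\|$ and $s_*^2=\sup E|\langle u,(Y-EY)u'\rangle|^2$, over unit vectors. Consider the Gaussian matrix with the same mean and covariance as $Y$. With probability at least $1-pe^{-t}$, the two spectra are within Hausdorff distance $C(s_*t^{1/2}+R^{1/3}s^{2/3}t^{2/3}+Rt)$.
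- *Spiked Gaussian matrices* (Capitaine et al., 2009). Add a fixed finite rank symmetric matrix to a Gaussian orthogonal ensemble (GOE) matrix with off-diagonal variance $1/p$. If $x_i$ is the $i$-th largest eigenvalue of the former, the $i$-th largest eigenvalue of the sum converges to $\Lambda(x_i)$. Here $\Lambda(x)=x+1/x$ for $x>1$, and $\Lambda(x)=2$ otherwise. The spectrum becomes dense in $[-2,2]$.

Note that $\Lambda$ is continuously differentiable, with $\Lambda'=\varrho$.

*Eigenvalues without the largest hubs.* Condition on the $G_i$. Delete the signal block of $\Xi$, whose norm is $O_P(\epsilon)$, and replace $S_i$ by $S_i1_{\{\|S_i\|\le\sqrt p\}}$. The summands remain centred. By (10), $R=O(L^{-3})$, $s=O_P(1)$ and $s_*=O_P(\epsilon)$. The universality error at $t=2\log p$ therefore tends to zero.

By rotation invariance, the Gaussian counterpart has a traceless GOE noise block, with off-diagonal variance $\frac q{q+2}\sum a_i^2$. Its noise–signal block is independent of this and has independent rows of covariance $(\mathbf I_r+o(1))\sum a_i^2$. It is thus within $o_P(1)$ of a GOE matrix with off-diagonal variance $1/p$.

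Let $B$ be a fixed symmetric matrix on the signal block. Suppose first that its eigenvalues above one are distinct, and that there are $b$ of them. If these are removed, universality shows that the top eigenvalue of $B+\Xi$ tends to 2. By interlacing, at most $b$ eigenvalues of the original $B+\Xi$ exceed $2+o_P(1)$. Hausdorff convergence supplies one near each outlier, and arbitrarily many near 2. Hence the $i$-th eigenvalue of $B+\Xi$ tends to $\Lambda(x_i)$, for every fixed $i$. Weyl's inequality extends this to ties.

*Restoring the largest hubs.* Given the $G_i$, the vectors $V_i$ with $i\in\mathcal H$ are independent of $\Xi$. Their noise parts may be represented as $o_P(p)$ standard Gaussian columns, rescaled by $1+o_P(1)$. The matrix with columns $V_i$ therefore has smallest singular value at least $(1-o_P(1))\sqrt p$.

A unit vector $u$ independent of these columns satisfies $E\sum_{\mathcal H}(u^\top V_i)^2=|\mathcal H|$. Its squared projection on their span is thus $O_P(|\mathcal H|/p)$. Multiplication by $\hat\Sigma^{1/2}$ moves the span by $o_P(1)$. Writing $\Pi_H$ for the projection on the range of $H$, we get

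$$\|\Pi_Hu\|=o_P(1).\tag{12}$$

Since $H\succeq0$, subtracting it cannot increase any eigenvalue. For the reverse inequality, apply $\mathbf I-\Pi_H$ to the first $i$ eigenvectors of $B+\Xi$ and use their span in the Courant–Fischer formula. By (12) and $\|\Xi\|=O_P(1)$, the loss is $o_P(1)$. So the $i$-th eigenvalue of $B+\Xi-H$ also tends to $\Lambda(x_i)$.

*Proof of part 2.* We obtain eigenvectors by differentiating eigenvalues, a device also used by Bandeira et al. (2024). For fixed $b$, the sum of the $b$ largest eigenvalues of $(\hat M-\hat c\mathbf I)/\eta+t\Pi$ is convex in $t$. It has $\sum_{i\le b}\|\Pi\hat u_i\|^2$ as a subgradient at zero. By (11), Lemma 4 and the preceding paragraphs, it converges in probability for each $t$ to

$$\sum_{i\le b\wedge r}\Lambda(\lambda_*\delta_i+t)+2(b-r)_+.$$

The subgradient lies between the left and right difference quotients, so it converges to $\sum_{i\le b\wedge r}\varrho(\lambda_*\delta_i)$. Subtract the results for consecutive $b$.

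*Proof of part 3.* We prove a slightly more general statement. Let $u$ be a deterministic unit vector in the signal space, with $\|\Theta u-\mu u\|=o(|\mu|)$ and $|\mu|/\eta\to\infty$.

By (12), $\Pi(\mathbf I-\Pi_H)\Pi$ tends to the identity on the signal space. Hence there is a vector $u'$ with $Hu'=0$, $\Pi u'=u$ and $\|u'-u\|=o_P(1)$. By (11),

$$\|(\hat M-\hat c\mathbf I)u'-\mu u'\|=o_P(|\mu|).$$

So $u$ is captured by the eigenvectors of $\hat M-\hat c\mathbf I$ whose eigenvalues are within $|\mu|/2$ of $\mu$. With probability tending to one, Weyl's inequality bounds their positions as follows.

- If $\mu>0$, the number of eigenvalues above $\mu/2$ is at most the number of eigenvalues of $\Theta$ above $\mu/4$.
- If $\mu<0$, the number below $\mu/2$ is at most $|\mathcal H|$ plus the number of eigenvalues of $\Theta$ below $\mu/4$.

Apply this to the eigenvectors of $\Delta$ with $\delta_i\ne0$, taking $\mu=\theta\delta_i$.

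*Proof of part 4.* Since $W\le An/k$ and $\|\sum_{\mathcal H}V_i^{\otimes2}\|=O_P(p)$,

$$\|H\|=O_P\big(p/(k\eta)\big)=O_P\big((np^2\tau/k^3)^{1/4}\big)=o_P(1).$$

We may therefore drop $H$ from (11) and repeat the arguments for $-\hat M$. This completes the proof of Theorem 1. ∎

## 4 Practicalities

### 4.1 The Number of Neighbours

With the default $k\asymp\log n$, the transition is at $n\asymp p^m/\log^{m-1/2}p$. With $k=\lfloor\alpha n\rfloor$ and tapered weights, it is at $n\asymp p^{m/2}$, with no logarithmic loss. Letting $k/n$ tend to zero slowly attains the exponent $m/2$ for every $m$ with a single estimator. Large neighbourhoods are thus preferable in this regime.

### 4.2 Unknown Covariance

For small $k$, including the default, the assumption of identity covariance can be removed.

**Proposition 6.** *Suppose C1–C3 hold with $k\le L^3$. Suppose we observe an unknown invertible affine image of the $X_i$, and whiten the observations with their own sample covariance before computing $\hat I$. Then parts 1–3 of Theorem 1 hold for the resulting directions, expressed in the coordinates of $X$.*

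Hofmeyr makes two further adjustments. Orthogonalising the eigenvectors has no asymptotic effect here, because their matrix is already within $o_P(1)$ of an orthogonal one.

His eigenvalue floor is a different matter. By (2), $\hat I\preceq(\frac12+o_P(1))\mathbf I$, whereas the DIM is at least $\mathbf I$ and the floors are close to one. So $\hat I$ is inconsistent for the DIM, and the floor would overwrite every eigenvalue. Our results concern the method without that step.

### 4.3 The Graph Laplacian

A more familiar measure of local scatter is

$$\hat{\mathcal L}=\frac1n\sum_i\sum_l\pi_l(X_i-X_i^{(l)})^{\otimes2}.$$

Minimising $u^\top\hat{\mathcal L}u/u^\top\hat\Sigma u$ gives the variant of Locality Preserving Projections (He and Niyogi, 2003) that is normalised by the ordinary covariance.

**Proposition 7.** *Theorem 1 holds for $\hat M=-\hat\Sigma^{-1/2}\hat{\mathcal L}\hat\Sigma^{-1/2}$, with $\bar\pi$ replaced by $\pi$.*

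This includes the usual unweighted graph with $k\le L^3$ neighbours.

## 5 Examples

**Two clusters.** Let $S=aB+\sqrt{1-a^2}\,N$, where $0<a<1$ and $B$ is a standardised Bernoulli variable with parameter $w\le1/2$, independent of $N\sim N(0,1)$. For $m=4$,

$$\delta_1=a^4\,\frac{1-6w(1-w)}{w(1-w)}.$$

Suppose $\lambda\to\infty$. If $w<1/2-1/\sqrt{12}\approx0.21$, the first eigenvector finds the clusters. For larger $w$, the first $p-d$ eigenvectors are jointly asymptotically orthogonal to the cluster direction. Retaining the leading $\lceil p^{4/5}\rceil$ directions, as in Hofmeyr's experiments, then discards the leading eigenvector of the DIM.

Both ends of the spectrum should therefore be kept, as is customary for kurtosis methods (Peña and Prieto, 2001).

**Three clusters with no excess kurtosis.** Let $S$ take the values $0,\pm\sqrt3$ with probabilities $2/3,1/6,1/6$. Its first five moments are Gaussian, so fourth moment matrices carry no signal. Here $m=6$ and $\delta_1=6$. With $k=\lfloor\alpha n\rfloor$, the first eigenvector is consistent as soon as $n/p^3\to\infty$.

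**Independent components.** One decomposition can recover sources that appear at different orders.

**Corollary 8.** *Let the coordinates of $S$ be independent, symmetric, sub-Gaussian and non-Gaussian. Let $\kappa_a$ be the first non-zero cumulant of coordinate $a$ beyond the variance, let $m_a$ be its order, and put $m=\max_am_a$. Assume C2, C3 and $nk\log^{m-3/2}(n/k)/p^m\to\infty$. Then coordinate $a$ is captured by the first $r$ eigenvectors if $(-1)^{m_a/2}\kappa_a>0$, and by the last $d$ otherwise. If $k^3\ge np^2L$, then $d$ may be replaced by $r$.*

Every $m_a$ is finite, because the Gaussian law is determined by its moments. In this model, polynomially many observations thus suffice to capture the entire non-Gaussian subspace.

## 6 Discussion and Conclusions

Nearest neighbours can identify high information projections long before they can estimate the information itself. In the white noise model they do so through an implicit reweighting by the norm. This determines the exact threshold, its dependence on the number $nk$ of edges, and the end of the spectrum at which a signal appears.

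The results have several limits. The signal dimension is fixed. The statement below the threshold concerns a fixed number of extreme eigenvectors. Recovery of directions in the null space of $\Delta$ is treated only through Corollary 8, and estimated covariance only for small $k$. Finally, the real data in Hofmeyr's experiments were standardised but not whitened, so our conclusions do not apply to them directly.

## Some Additional Proofs and Derivations

### Proof of Lemma 2

We have $\psi\le An/k$ and $EU\le2k/n$. Thus $nU/k$ is tight away from zero and infinity, uniformly in the weights. In particular, $|\xi+\tau|\le C/\tau$ with probability at least $1/2$. Since $n/k\asymp\tau e^{\tau^2/2}$,

$$Ee^{\xi^2/8}\le e^{\tau^2/8}+\frac{An}k\int_{|x|>\tau}e^{x^2/8}\phi(x)\,dx\le Ce^{\tau^2/8}.$$

By tightness and this tail bound, $\xi/\tau\to-1$ in every moment as $\tau\to\infty$. For small $\alpha$ this gives $E\,\mathrm{He}_j(-\xi)\asymp\tau^j$, and likewise for all smaller $j$.

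By the symmetry of a bivariate normal pair, $W\phi$ is the density of $\xi/\sqrt3+\sqrt{2/3}\,\zeta$, with $\zeta$ independent of $\xi$. Let $\xi'$ be an independent copy of $\xi$. Completing the square gives

$$W(g)^2\phi(g)=\frac3{2\sqrt{2\pi}}\,E\exp\Big\{\frac{\xi^2+\xi'^2}8-\frac{3(\xi-\xi')^2}{16}-\Big(g-\frac{\sqrt3}4(\xi+\xi')\Big)^2\Big\}.$$

Its supremum and its integral are therefore at most $Ce^{\tau^2/4}$.

By C3,

$$\tfrac34\tau^2\le\tfrac32\log(n/k)\le2\log(n/p)+O(\log L)\le\gamma^2+O(\log L).$$

Since $\gamma\asymp\sqrt L$, we get $\sqrt3\,\tau/2\le\gamma+o(1)$. Restrict the expectation above to $|\xi+\tau|,|\xi'+\tau|\le C/\tau$ and integrate over $[-\gamma,\gamma]$. This gives $E[W^2;|G|\le\gamma]\ge ce^{\tau^2/4}$, with $c$ depending only on $A$.

As $EW=1$, this truncated moment differs from $n\sigma^2$ by at most one. For small $\alpha$ it follows that $1\le n\sigma^2\asymp e^{\tau^2/4}\asymp\{n/(k\tau)\}^{1/2}$. ∎

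### Proof of Lemma 3

Let $\mathcal K$ be the cumulant generating function of $(\|Z-z\|^2-q-\|z\|^2)/v$. From

$$Ee^{b\|Z-z\|^2}=(1-2b)^{-q/2}\exp\{b\|z\|^2/(1-2b)\}$$

we get $\mathcal K(w)=w^2/2+O(\epsilon|w|^3)$ for complex $|w|\le c\sqrt p$. We also get

$$|e^{\mathcal K(\bar t+\mathrm iy)}|\le e^{\mathcal K(\bar t)}(1+cy^2/p)^{-q/4}.$$

Inversion along the line $w=\bar t+\mathrm iy$ gives

$$g_z^{(i)}(t)=\frac{v^{-i-1}}{2\pi}\int(-w)^ie^{\mathcal K(w)-w\bar t}\,dy=v^{-i-1}\phi(\bar t)\big\{(-1)^i\mathrm{He}_i(\bar t)+\tilde O(\epsilon)\big\}.$$

For the second equality, use the expansion of $\mathcal K$ on $|y|\le L$ and the modulus bound elsewhere.

On $\|S\|\le L^2$, expand $g_z(t-\|S-s\|^2)$ by Taylor's theorem, with $c_i=(-1)^iv\,g_z^{(i)}(t)/(i!\,\phi(\bar t))$. The complementary event has probability $O(e^{-cL^4})$, which is negligible relative to $\phi(\bar t)$. This proves (3). The same argument applied to $g_z'$ bounds $M_h'$.

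To obtain $F_x$, integrate from the standardised value $-2CL$. By Chernoff's bound, the mass below that value is negligible relative to $\Phi(-CL)$. Integrating $g_0$ from either tail in the same way gives the assertion about $G$. ∎

### Proof of Proposition 6

Up to a rigid motion, the whitened observations are $\hat\Sigma^{-1/2}X_i$. Put $\beta=\sqrt{p/n}$. Here $p^4=\tilde O(n)$ and $\beta=o(\eta)$. Also $\|\hat C\|=O_P(1)$, by (6), (7) and Proposition 5. Conjugation by $\hat\Sigma^{\pm1/2}$ thus has effect $o_P(\eta)$. It remains to show that using the new distances to choose neighbours and weights changes $\hat C$ by $o_P(\eta)$.

For $y=X_i-X_{i'}$, Bernstein's inequality conditional on these two points gives $y^\top(\hat\Sigma-\mathbf I)y=\tilde O(p/\sqrt n)$. The second order term in $\hat\Sigma^{-1}$ contributes $O(p^2/n)$. So every squared distance moves by at most some $b=\tilde O(p/\sqrt n)$.

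Call a query *unstable* if two of its first $k+2$ squared neighbour distances are within $2b$. Stable queries keep their ordered lists. Their weights $\omega$ change by a relative amount $O(b/p)=o(\eta)$, which is harmless because their contributions are positive semidefinite.

The old and new neighbours of any query satisfy $F_x\le3\bar u/2$. Let $N_i$ count the unstable queries for which $X_i$ satisfies this inequality. Before or after whitening, unstable queries contribute a matrix of norm at most

$$\frac Cn\Big\|\sum_iN_iX_i^{\otimes2}\Big\|\le\frac{\tilde O(1)}n\Big(p\max_iN_i+\sqrt p\sum_iN_i\Big).\tag{13}$$

The inequality follows by separating the diagonal of the Gram matrix $(\sqrt{N_iN_{i'}}\,X_i^\top X_{i'})$.

On the scale of $F_x$, instability requires two values below $\bar u$ within $\tilde O(\beta/n)$ of each other. Given the query and $X_i$, the other values are independent and uniform. A union bound shows that instability has conditional probability $\tilde O(\beta)$.

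Thus $E[N_i\mid X_i]=\tilde O(\beta n\bar w(X_i))$. A binomial tail bound also gives $N_i=\tilde O(n\bar w(X_i))$. By (5) and (6), $E\sum N_i=\tilde O(\beta n)$ and $E\sum N_i^2=\tilde O(\beta n^2\sigma^2)$. Hence (13) is

$$\tilde O_P\big(p\sigma\sqrt\beta+\sqrt p\,\beta\big)=\tilde O_P\big(\eta\,(p^3/n)^{1/4}+\eta^2\big)=o_P(\eta).\qquad∎$$

### Proof of Proposition 7

Write $\hat{\mathcal L}=n^{-1}\sum_iX_i^{\otimes2}+\hat C$, where at a query $x$ we now use $T(Y,Y')=YY^\top-xY^\top-Yx^\top$.

In Lemma 4, $\Psi$ becomes $\mu_2-s\mu_1^\top-\mu_1s^\top$. By (3), $\mu_1-\mu_1^0$ is $\epsilon^j\mathrm{He}_j(\bar t)$ times a constant vector, plus $\tilde O(\epsilon^{j+1})$. The additional leading term averages to zero because $ES=0$. When the query is replaced we now have $b(t)=\tilde O(\epsilon)$, which still gives an error $\tilde O(\epsilon^{j+1})$.

In Proposition 5, Step 1 used only that the entries of $T$ are $\tilde O(1)$. In Step 2, the vector $b$ is now the sum of two terms. One is $n^{-1}E\sum_l\pi_lY_l$, from $y$ as a query, and it is bounded as before. The other is $n^{-1}E[\psi(F_{X_2}(\|X_2-y\|^2))X_2]$, of norm $\tilde O(\bar w)$. Its signal part is $\tilde O(\epsilon\bar w)$, because (4) replaces the weight by a function of $\zeta$, which is independent of $S_2$.

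Finally, $-\hat\Sigma^{-1}=\hat\Sigma-2\mathbf I+O_P(p/n)$. So (11) holds with a different scalar $\hat c$, and the rest of the proof is unchanged. ∎

### Proof of Corollary 8

Condition C1 holds with $m=4$, so (11) applies. Symmetry under sign changes makes $\Theta$ diagonal.

To compute $\Theta_{aa}$, repeat Lemma 4 at order $m_a$ for coordinate $a$ and one noise coordinate. Absorb the other signal coordinates into $g_z$. This averages $g_z$ over shifts of size $\tilde O(1)$, which preserves the derivative estimates in the proof of Lemma 3. When replacing the query, condition on its other signal coordinates and use rotations of the remaining coordinates.

The result is $\Theta_{aa}\sim(-1)^{m_a/2}\kappa_a\theta_a$, where $\theta_a$ is $\theta$ at order $m_a$. By Lemma 2, $|\Theta_{aa}|/\eta\to\infty$. The general statement in the proof of part 3, together with the proof of part 4, gives the claim. ∎
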